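\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\inode}{\overline{\mathcal{V}}}
\newcommand{\In}[1]{\mathcal{E}_{in}(#1)}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
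\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{Coding for Security in Networks with Eavesdropping Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure unicast over a directed network in which an unknown set of at most $z$ internal nodes is eavesdropped. Che, Chen, Ho, Jaggi and Langberg found the best rate of routing and asked for the best rate of arbitrary codes. We answer this question for $z=1$, in their setting where only the source generates randomness. On every directed network, the region of achievable message and key rates is then given by a linear program of polynomial size. The converse covers non-linear codes with weak secrecy, while linear codes with zero error and perfect secrecy approach the whole region. Neither assumption can be dropped. For every fixed $z\ge2$ it is undecidable whether a given rate is achievable, and linear codes can fall short of capacity. If internal nodes have private randomness, the problem is undecidable for every fixed $z\ge1$. Both undecidability results are reductions from the recognition of almost entropic matroids, which Yashfe proved undecidable. We also show that, with randomness at the source only, the supremum of the ratio of coding rate to routing rate is exactly $z+1$.
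\end{abstract}

\section{Introduction}

In the wiretap network of Cai and Yeung~\cite{cai}, a source sends a message past an eavesdropper of unlimited computing power. If all links have unit capacity, any $z$ of them may be tapped, and keys originate at the source, then the secrecy capacity is the min-cut minus $z$ (or zero, if that is negative). An eavesdropper who taps \emph{nodes} is harder to analyze, because the amount that he sees depends on how much traffic the code sends to each node.

Che, Chen, Ho, Jaggi and Langberg~\cite{che} showed that a linear program (LP) gives the best secure unicast rate against $z$ nodes when internal nodes only route. They exhibited a network on which coding raises this rate from $8/3$ to $3$ with $z=1$, and left the rate region of general codes open. Linear codes for non-colluding curious nodes are studied in~\cite{lima,wang}. Sayyari and Langberg~\cite{sayyari} recently obtained key-distribution rates against colluding nodes in terms of vertex connectivity, and noted that the capacity against node eavesdroppers is still not characterized.

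Our first result determines the rate region for $z=1$ when only the source generates keys, as in the model of~\cite{che}. The closest earlier work is that of Cui, Ho and Kliewer~\cite{cui}. Their key-cancellation scheme (Strategy~1) gives an achievable rate for any family of wiretap sets in an acyclic network. The direct part of our theorem is in essence that scheme, extended to cycles and with its key rate accounted for. What is new is the converse, which shows that no code does better. It rests on the fact that a tapped node sees all of its incoming edges. We can therefore charge each edge only for the information that is new to its head, and these charges add up to exactly the entropy of the eavesdropper's view.

We then show that there is no comparable characterization for two or more nodes, or for one node when relays generate keys: in both cases achievability of a rate is undecidable. Earlier hardness results concern tapped links. That problem is NP-hard when the number of tapped links is part of the input~\cite{cui}. When relays generate keys it is as hard as multi-source network coding, as shown by Chan and Grant~\cite{chan} and by Huang, Ho, Langberg and Kliewer~\cite{huang}. Our reduction for $z\ge2$ uses no keys at relays, and in both of our reductions \emph{every} set of $z$ internal nodes may be tapped. The undecidable problem from which we start is due to Yashfe~\cite{yashfe}.

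Finally, with keys at the source only, the routing rate of~\cite{che} is within a factor $z+1$ of capacity, and this factor is best possible. The upper bound is a node version of an inequality of Bertsimas, Nasrabadi and Orlin for network interdiction~\cite{bno}. We do not treat the jamming models of~\cite{che}.

\subsection{Notational Conventions}

Sets are calligraphic and random variables are boldface. All random variables take finitely many values, and logarithms are binary. We write $[m]=\{1,\dots,m\}$, $\bA_\cS=(\bA_i:i\in\cS)$, and $\bA^N$ for $N$ independent copies of $\bA$. A function on edges is extended to edge sets by summation.

\section{Model}

\subsection{Network Model}

A network is a finite directed graph $\G=(\cV,\cE)$ without self-loops, with a source $s$, a terminal $t$, and positive integer capacities $c(e)$. Cycles and parallel edges are allowed, so an edge may equally be regarded as $c(e)$ unit edges. The set $\inode=\cV\setminus\{s,t\}$ of internal nodes is assumed non-empty. For $\cA\subseteq\cV$, let $\In{\cA}$ be the set of edges with head in $\cA$ and tail outside $\cA$.

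\subsection{Source and Network Encoding}

The source holds a uniform message $\bM$ and an independent key $\bK$. A \emph{code of length $n$} fixes a finite list of edges $e_1,e_2,\dots$, with repetitions allowed, and alphabets $\mathcal{X}_j$ such that
\[
\sum_{j:\,e_j=e}\log|\mathcal{X}_j|\le n\,c(e)\qquad\text{for all }e\in\cE .
\]
At step $j$ the tail of $e_j$ sends $\bX_j\in\mathcal{X}_j$. This symbol is an arbitrary function of what the tail has received so far, and also of $(\bM,\bK)$ if the tail is $s$. The \emph{view} $\bX(v)$ consists of all symbols received by $v$, and $\bX(\cA)=(\bX(v):v\in\cA)$. A code is \emph{linear} if $(\bM,\bK)$ is a uniform vector over a finite field and every $\bX_j$ is a linear function of it, possibly vector-valued. A code with a key but no message is called a \emph{scheme}.

This is the \emph{source-key model}, which we use unless stated otherwise. In the \emph{private-key model} each internal node $v$ also has a key $\bK_v$, which it may use in encoding and which is part of $\bX(v)$. The message and all keys are mutually independent.

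\subsection{Adversarial Model and Communication Goals}

The adversary observes $\bX(\cZ)$ for a set $\cZ\subseteq\inode$ with $|\cZ|\le z$. The letter $\cZ$ always denotes such a set. The terminal computes an estimate $\widehat{\bM}$ from $\bX(t)$. A rate $R\ge0$ is \emph{achievable} if there are codes with $n\to\infty$ such that $H(\bM)\ge nR-o(n)$ and
\[
\Pr(\widehat{\bM}\ne\bM)\to0,\qquad \max_{\cZ}I(\bM;\bX(\cZ))=o(n).
\]
The pair $(R,\rho)$ is achievable if in addition $H(\bK)\le n\rho+o(n)$. The achievable rates and pairs form closed sets. The largest achievable rate in the source-key model is the \emph{capacity} $C_z$.

Since $H(\bX(t))=O(n)$, Fano's inequality gives $H(\bM)=O(n)$ and then $H(\bM|\bX(t))=o(n)$. Hence, in either model, codes that achieve $R$ satisfy
\begin{equation}
H(\bX(t)|\bX(\cZ))\ge I(\bM;\bX(t)|\bX(\cZ))\ge nR-o(n).
\label{eq:fano}
\end{equation}

\section{Preliminaries}

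\subsection{Routing and Coding Linear Programs}

The routing program of~\cite{che} has a variable $F(p)\ge0$ for each $s$--$t$ path $p$.

\smallskip
\noindent\textbf{Linear Program 1}
\begin{align*}
F_z=\max\quad&\textstyle\sum_pF(p)-\lambda\\
\text{subject to}\quad&\textstyle\sum_{p\ni e}F(p)\le c(e)&&\forall e,\\
&\textstyle\sum_{p\text{ meets }\cZ}F(p)\le\lambda&&\forall\cZ.
\end{align*}

The program for coding against one node has a variable $x(e)$ for each edge. We abbreviate $x_v=x(\In{v})$.

\smallskip
\noindent\textbf{Linear Program 2}
\begin{align}
\max\quad&R\nonumber\\
\text{subject to}\quad&0\le x(e)\le c(e)\qquad\forall e,\label{eq:cap}\\
&x(\In{\cA})\ge R+x_v\label{eq:cut}\\
&\quad\forall v\in\inode,\ \{v,t\}\subseteq\cA\subseteq\cV\setminus\{s\}.\nonumber
\end{align}
By the max-flow min-cut theorem, \eqref{eq:cut} says that the capacities $x$ support a flow of value $R+x_v$ from $s$ to the set $\{v,t\}$. With one such flow for each $v$, LP2 has size polynomial in that of $\G$. If $x$ is itself required to be a sum of $s$--$t$ path flows, LP2 becomes LP1 with $z=1$.

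\subsection{From Schemes to Secure Codes}

\begin{lemma}\label{lem:wiretap}
Take a scheme of length $n$ in either model, and a function $\bW$ of the source's key. The rate
\[
\frac1n\Big(I(\bW;\bX(t))-\max_\cZ I(\bW;\bX(\cZ))\Big)
\]
is achievable if it is non-negative. In particular, in the source-key model, $C_z\ge\frac1n\min_\cZ H(\bX(t)|\bX(\cZ))$.
\end{lemma}
\begin{proof}
We use the compound wiretap theorem~\cite{liang}. Consider a finite memoryless channel with input $\bK$, legitimate output $\bY$ and finitely many eavesdropper outputs $\bZ_i$, and a Markov chain $\bW-\bK-(\bY,(\bZ_i)_i)$. The theorem states that a randomized encoder achieves every rate below $I(\bW;\bY)-\max_iI(\bW;\bZ_i)$, with vanishing error probability and vanishing leakage per channel use. Independent runs of the scheme form such a channel. For the last claim take $\bW=\bX(t)$, which is a function of $\bK$.
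\end{proof}

The next lemma turns variables that nearly obey the network constraints into a scheme. The idea of letting a node that knows everything distribute short corrections is familiar from networks with co-located sources; see~\cite{chan}.

\begin{lemma}\label{lem:repair}
Consider an acyclic graph with positive integer capacities, in which every node is reachable from a root. For a sequence $n\to\infty$, let $(\bY_e)$ be random variables indexed by the edges, and let $\bY(\cA)$ collect those whose edge has its head in $\cA$. Suppose that $H(\bY_e)\le nc(e)+o(n)$ for all $e$, and that $H(\bY_e|\bY(v))=o(n)$ whenever the tail $v$ of $e$ is not the root.

Then there are $N=N(n)$ and schemes of length $Nn(1+o(1))$, whose only randomness is $(\bY_e^N)_e$ drawn at the root, such that:
\begin{enumerate}
\item with probability $1-o(1)$, every $v$ recovers $\bY(v)^N$;
\item $H(\bX(\cA))=NH(\bY(\cA))+o(Nn)$ for every $\cA$.
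\end{enumerate}
\end{lemma}
\begin{proof}
Fix $n$, and let $\epsilon n$ bound the $o(n)$ terms in the hypothesis. By the source coding theorem, $\bY_e^N$ has a description of at most $N(nc(e)+\epsilon n+1)$ bits. If the tail $v$ is not the root, then by~\cite{sw} $\bY_e^N$ can also be recovered from $\bY(v)^N$ and a hint of at most $N(\epsilon n+1)$ bits. All error probabilities tend to zero as $N\to\infty$.

The root computes all hints, and the full list is passed along every edge. The root sends the descriptions on its own edges. In topological order, every other node decodes its incoming descriptions, uses the hints to find its outgoing variables, and sends their descriptions. The hints have $o(Nn)$ bits in total, which gives the stated length.

Unless an error occurs, $\bX(\cA)$ determines $\bY(\cA)^N$, and is determined by $\bY(\cA)^N$ and the hints. For fixed $n$ these variables have alphabets of size $2^{O(N)}$. Both claims follow for large enough $N$, the second by Fano's inequality.
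\end{proof}

\subsection{Almost Entropic Matroids}

A matroid on $[m]$ with rank function $r$ is \emph{almost entropic} if $r$ lies in the closure of the set of functions $\cS\mapsto H(\bA_\cS)$. This closure is a convex cone~\cite{yeung}. Yashfe~\cite{yashfe} proved that no algorithm decides whether a given finite matroid is almost entropic.

Deleting loops does not affect this property. Matroids of rank at most one, and matroids without circuits, are binary and hence have it. We therefore assume throughout that the matroid has no loops, has rank $d\ge2$, and has a circuit. Thus $m>d$ and $m\ge3$. Let $\cJ$ be the set of pairs $g=(\cQ,j)$ with $\cQ$ a circuit and $j\in\cQ$. We write $\bA=\bA_{[m]}$.

\begin{lemma}\label{lem:matroid}
Suppose that, along a sequence $n\to\infty$, we have $H(\bA_i)\le n$ for all $i$, $H(\bA)\ge dn-o(n)$, and $I(\bA_j;\bA_{\cQ\setminus j})\ge n-o(n)$ for all $(\cQ,j)\in\cJ$. Then $H(\bA_\cS)/n\to r(\cS)$ for all $\cS$, so the matroid is almost entropic.
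\end{lemma}
\begin{proof}
Let $f$ be a limit point of $\cS\mapsto H(\bA_\cS)/n$. It is monotone and submodular, with $f(\{i\})\le1$, $f([m])\ge d$ and $f(\cQ)=f(\cQ\setminus j)$. Let $\cI$ be a maximal independent subset of $\cS$. Every $j\in\cS\setminus\cI$ lies in a circuit contained in $\cI\cup\{j\}$, so submodularity gives $f(\cS)=f(\cI)$. In particular $f(\cB)\ge d$ for every basis $\cB$. Extending $\cI$ to a basis gives $d\le f(\cI)+d-|\cI|$. Hence $f(\cI)=|\cI|=r(\cS)$.
\end{proof}

\begin{lemma}\label{lem:hash}
If the matroid is almost entropic, then for a sequence $n\to\infty$ there are $\bA_1,\dots,\bA_m\in\F_2^n$ and a function $\bD\in\F_2^{(d-1)n}$ of $\bA$ such that, for all $\cS$ and $j$,
\begin{align*}
H(\bA_\cS)&=n\,r(\cS)+o(n),\\
H(\bD|\bA_j)&=(d-1)n-o(n).
\end{align*}
\end{lemma}
\begin{proof}
We recall a standard binning fact. Given $\bY,\bZ_1,\dots,\bZ_k$ and a positive integer $\beta$, there are maps $\phi$ into $\F_2^{\beta N}$ with
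\begin{equation}
H(\phi(\bY^N)|\bZ_i^N)=N\min\{\beta,H(\bY|\bZ_i)\}-o(N)
\label{eq:bin}
\end{equation}
for all $i$. Indeed, for uniformly random $\phi$, Jensen's inequality bounds the mean of the left side from below by $\mathbb{E}[-\log(p(\bY^N|\bZ_i^N)+2^{-\beta N})]$. By the law of large numbers this equals the right side. No $\phi$ exceeds $N\min\{\beta,H(\bY|\bZ_i)\}$, so the deficits are non-negative and one $\phi$ serves all $i$.

Now take $\bA'$ with $|H(\bA'_\cS)-r(\cS)|\le\delta$ for all $\cS$. By \eqref{eq:bin}, for large $n_1$ we can map each $(\bA'_i)^{n_1}$ to an $n_1$-bit string $\bA''_i$ of entropy at least $(1-2\delta)n_1$. Each map loses at most $3\delta n_1$ bits, so $|H(\bA''_\cS)-n_1r(\cS)|\le(3m+1)\delta n_1$. Let $\bA=(\bA'')^{n_2}$ and $n=n_1n_2$. Obtain $\bD$ from \eqref{eq:bin} with $\bY=\bA''$, $\bZ_j=\bA''_j$ and $\beta=(d-1)n_1$. For large $n_2$ all errors are $O(\delta n)$. Let $\delta\to0$.
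\end{proof}

\section{Main Results}

\begin{table}[t]
\caption{Which rates are achievable against $z$ eavesdropping nodes}
\label{tab:summary}
\centering
\begin{tabular}{|l|c|c|}
\hline
&$z=1$&fixed $z\ge2$\\\hline\hline
Routing~\cite{che}&LP1&LP1\\\hline
Coding, source keys&LP2&undecidable\\\hline
Coding, private keys&undecidable&undecidable\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:summary} compares our results with those of~\cite{che}. The first theorem removes the restriction to routing for one eavesdropping node.

\begin{theorem}\label{thm:one}
In the source-key model with $z=1$, a pair $(R,\rho)$ of non-negative rates is achievable if and only if some $x$ satisfies \eqref{eq:cap}, \eqref{eq:cut} and
\begin{equation}
x_v\le\rho\qquad\forall v\in\inode.
\label{eq:key}
\end{equation}
Every such pair is approached by linear codes with zero error and perfect secrecy. The capacity $C_1$ is the value of LP2, and can be computed in polynomial time.
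\end{theorem}

For any number of nodes, the loss from routing is bounded.

\begin{theorem}\label{thm:gap}
In the source-key model, $F_z\le C_z\le(z+1)F_z$ for every network and every $z\ge1$. For each $z$, the supremum of $C_z/F_z$ over networks with $F_z>0$ is $z+1$.
\end{theorem}

The last two theorems show that both assumptions of Theorem~\ref{thm:one} are needed.

\begin{theorem}\label{thm:two}
Fix $z\ge2$ and consider the source-key model.
\begin{enumerate}
\item[(a)] No algorithm decides, given an acyclic network and an integer $R$, whether $R$ is achievable.
\item[(b)] On some acyclic network, the supremum of the rates achieved by linear codes over all finite fields is strictly less than $C_z$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:private}
Fix $z\ge1$ and consider the private-key model. No algorithm decides, given an acyclic network and an integer $R$, whether $R$ is achievable.
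\end{theorem}

\section{Proofs}

\subsection{One Eavesdropping Node}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\textbf{Step 1: Converse.} For a code of length $n$, let $\bX_{<j}(\cA)$ denote the symbols received by nodes of $\cA$ before step $j$. For an edge $e$ with head $v$, put
\[
x(e)=\frac1n\sum_{j:\,e_j=e}H(\bX_j|\bX_{<j}(v)).
\]
Then \eqref{eq:cap} holds, and the chain rule gives
\begin{equation}
H(\bX(v))=n\,x_v .
\label{eq:exact}
\end{equation}
For a set $\cA$ with $s\notin\cA$, the chain rule also gives
\[
H(\bX(\cA))=\sum_{j:\,\mathrm{head}(e_j)\in\cA}H(\bX_j|\bX_{<j}(\cA)).
\]
If the tail of $e_j$ lies in $\cA$, the $j$th term is zero, because that node has no randomness. Otherwise $e_j\in\In{\cA}$, and the term is at most $H(\bX_j|\bX_{<j}(\mathrm{head}(e_j)))$. Therefore
\begin{equation}
H(\bX(\cA))\le n\,x(\In{\cA}).
\label{eq:upper}
\end{equation}

Now take codes that achieve $R$. If $\cA$ contains $t$ and an internal node $v$, then \eqref{eq:fano}, \eqref{eq:exact} and \eqref{eq:upper} give
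\begin{align*}
nR-o(n)&\le H(\bX(t),\bX(v))-H(\bX(v))\\
&\le n\,x(\In{\cA})-n\,x_v .
\end{align*}
If the codes achieve $(R,\rho)$, then also
\begin{align*}
n\,x_v&=I(\bM;\bX(v))+H(\bX(v)|\bM)\\
&\le o(n)+H(\bK)\le n\rho+o(n).
\end{align*}
The vectors $x$ lie in the compact box \eqref{eq:cap}. Any limit point satisfies \eqref{eq:cut}, and satisfies \eqref{eq:key} when the key rate is constrained.

\textbf{Step 2: Achievability.} The constraints define a rational polyhedron in $(x,R,\rho)$, whose rational points are dense in it. So assume that $R>0$ and that $\tau x$, $\tau R$ and $\tau\rho$ are integral for a positive integer $\tau$. Let $\Delta=|\cV|$. For large $N$ put
\[
k=\tau\big((N-\Delta)R-\Delta\rho\big),\qquad\omega=k+\tau N\rho .
\]

\textbf{Intermediate nodes:} There are $N$ rounds, and in each round edge $e$ carries $\tau x(e)$ symbols of $\F_q$, where $q$ is a power of two. The source sends linear forms in a vector $\bW\in\F_q^\omega$. Every other node sends linear combinations of symbols received in earlier rounds. Let $L_v$ be the span of the forms received by $v$, so that $\dim L_v\le\tau Nx_v$. We claim that the coefficients can be chosen so that
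\begin{equation}
\dim(L_v+L_t)\ge k+\tau Nx_v\qquad\forall v\in\inode .
\label{eq:rank}
\end{equation}

We use the algebraic method of~\cite{km}. Fix $v$. By \eqref{eq:cut}, the capacities $\tau x$ support $\tau(R+x_v)$ unit paths from $s$ to $\{v,t\}$, each with fewer than $\Delta$ edges. In $N$ rounds these paths can deliver $(N-\Delta)\tau(R+x_v)$ symbols. By \eqref{eq:key}, both this number and $\omega$ are at least $k+\tau Nx_v$. Forwarding thus delivers $k+\tau Nx_v$ distinct coordinates of $\bW$ to $\{v,t\}$. Hence some minor of that order, in the matrix of forms received by $v$ and $t$, is a non-zero polynomial over $\F_2$ in the coding coefficients. For large $q$ the product of these polynomials over all $v$ takes a non-zero value. This proves \eqref{eq:rank}. We also take $q>\Delta$.

\textbf{Source:} By \eqref{eq:rank}, $L_t\cap L_v$ has codimension at least $k$ in $L_t$. Choose $\ell_1,\dots,\ell_k\in L_t$ in turn, with $\ell_i$ outside
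\[
(L_t\cap L_v)+\mathrm{span}(\ell_1,\dots,\ell_{i-1})
\]
for all $v\in\inode$. This is possible because fewer than $q$ proper subspaces cannot cover $L_t$. The $\ell_i$ are independent, and their span meets each such $L_v$ only in zero. Extend them to a basis $\ell_1,\dots,\ell_\omega$ of all forms. Given uniform $\bM\in\F_q^k$ and $\bK\in\F_q^{\omega-k}$, the source uses the vector $\bW$ with $(\ell_i(\bW))_i=(\bM,\bK)$.

\textbf{Terminal:} Since $\ell_1,\dots,\ell_k\in L_t$, the terminal recovers $\bM$ without error.

The vector $\bW$ is uniform, so the trivial intersections make $\bM$ independent of $\bX(v)$ for each $v\in\inode$. The code has length $\tau N\log q$. Its key rate is $\rho$, and its message rate $k/(\tau N)$ tends to $R$.
\end{proof}

\begin{remark}
The proof is unchanged if only a given non-empty subset of $\inode$ can be tapped, with $v$ ranging over that subset. By subdividing edges, we also obtain the source-key rate region against one tapped link from any given set of links, with unequal capacities.
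\end{remark}

\begin{remark}
The capacity can be well below the smallest min-cut left after deleting one node. Join $s$ by unit edges to $k$ nodes, join each of them by unit edges to $u$ and $v$, and join $u$ and $v$ to $t$ with capacity $k$. Deleting any internal node leaves a min-cut of at least $k-1$. However, \eqref{eq:cut} with $\cA=\cV\setminus\{s\}$ gives $R+x_u\le k$, and with $\cA=\{u,v,t\}$ it gives $R+x_v\le x_u+x_v$. Hence $C_1\le k/2$.
\end{remark}

\subsection{Coding versus Routing}

A \emph{collector of size $k$ fed by} a set of nodes consists of $k$ new nodes. Each has a unit edge from every node of the set, and a unit edge to $t$. If the feeding nodes hold vectors of $k$ symbols, the collector can deliver their sum to $t$, with each new node handling one coordinate.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The bound $F_z\le C_z$ is from~\cite{che}. It also follows from Lemma~\ref{lem:wiretap}, by routing independent bits along a rational optimal solution of LP1.

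Let $\kappa$ be the minimum over $\cZ$ of the $s$--$t$ min-cut of $\G-\cZ$. Take a minimizing $\cZ$, and let $\cA$ be the terminal side of a minimum cut of $\G-\cZ$. By induction on the steps of a code, $\bX(\cA)$ is a function of $\bX(\cZ)$ and the symbols on that cut. So \eqref{eq:fano} gives $C_z\le\kappa$.

Next, give each internal node capacity $\kappa/(z+1)$, and consider a set of nodes and edges separating $s$ from $t$. If it has more than $z$ nodes, they have total capacity at least $\kappa$. Otherwise its edges have total capacity at least $\kappa$. Hence there is a flow of value $\kappa$ that respects the node capacities. It is feasible in LP1 with $\lambda=z\kappa/(z+1)$, so $F_z\ge\kappa/(z+1)$.

For tightness, join $s$ to $z+1$ nodes with capacity $k>z$ each, and let them feed a collector of size $k$. Any flow has value at most $k$, and the adversary can tap all feeding nodes but the least loaded. Thus $F_z\le k/(z+1)$. Now send an independent uniform vector of $\F_2^k$ to each feeding node, and deliver the sum. Every $\cZ$ misses a feeding node and at least $k-z$ collector nodes. The outputs of these collector nodes are jointly uniform given $\bX(\cZ)$, so $C_z\ge k-z$ by Lemma~\ref{lem:wiretap}. Let $k\to\infty$.
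\end{proof}

\subsection{Two or More Eavesdropping Nodes}

Both reductions use the following \emph{core}, whose edges have unit capacity. It has a hub $h$, nodes $a_1,\dots,a_m$ and $b_0$, and edges $h\to a_i\to b_0$ for all $i$. For each $g=(\cQ,j)\in\cJ$ it also has nodes $b_g,u_g,v_g$ and edges
\[
a_j\to u_g,\qquad a_i\to b_g\ \ (i\in\cQ\setminus j),\qquad b_g\to v_g .
\]
In a code, let $\bA_i$, $\bU_g$ and $\bV_g$ be the traffic on $h\to a_i$, $a_j\to u_g$ and $b_g\to v_g$. The rest of the network will force $\bU_g$ and $\bV_g$ to carry essentially the same $n$ bits.

For Theorem~\ref{thm:two}, put $\mu=2m$ and add the following.
\begin{itemize}
\item An edge $s\to h$ of capacity $d$, and an edge $b_0\to t$ of capacity $d-1$.
\item For each $g\in\cJ$, edges of capacity $\mu$ from $s$ to $u_g$ and to $v_g$, and a collector of size $\mu$ fed by $\{u_g,v_g\}$.
\item For each node $y$ of the form $u_g$ or $v_g$, two new nodes $y'$ and $y''$, each with an edge of capacity $2\mu+1$ from $s$, and a collector of size $2\mu+1$ fed by $\{y,y',y''\}$.
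\end{itemize}
Let $\Gamma$ be the total capacity of the edges into $t$ so far, and let $\bT$ be the traffic on these edges. Finally add $z-2$ \emph{bypass nodes}, each with an edge from $s$ and an edge to $t$ of capacity $\Gamma$. The network is acyclic. Put $R=\Gamma-\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We show that $R$ is achievable if and only if the matroid is almost entropic. Part (a) then follows from~\cite{yashfe}.

\textbf{Step 1: From codes to the matroid.} Take codes that achieve $R$. Apply \eqref{eq:fano} to the bypass nodes together with two other internal nodes $y_1,y_2$. The outputs of the bypass nodes are functions of their views, so
\begin{equation}
H(\bT|\bX(y_1),\bX(y_2))\ge n(\Gamma-\mu)-o(n).
\label{eq:pair}
\end{equation}

First use the pair $\{y',y''\}$. Given their views, the output of their collector is a function of $\bX(y)$. The left side of \eqref{eq:pair} is therefore at most $H(\bX(y))+n(\Gamma-2\mu-1)$, and $H(\bX(y))\ge(\mu+1)n-o(n)$. At most $\mu n$ bits reach $y$ directly from $s$. Hence
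\begin{equation}
H(\bU_g)\ge n-o(n),\qquad H(\bV_g)\ge n-o(n).
\label{eq:large}
\end{equation}

Next use the pair $\{u_g,v_g\}$, whose views determine the output of their collector of size $\mu$. Let $\bD$ be the traffic on $b_0\to t$. The left side of \eqref{eq:pair} is at most
\[
H(\bD|\bU_g,\bV_g)+n\big(\Gamma-\mu-(d-1)\big),
\]
so $H(\bD|\bU_g,\bV_g)\ge(d-1)n-o(n)$. The variables $\bD,\bU_g,\bV_g$ are functions of $\bA$, and $\bA$ is a function of the traffic on $s\to h$. Thus
\begin{equation}
dn\ge H(\bA)\ge H(\bU_g,\bV_g)+(d-1)n-o(n).
\label{eq:small}
\end{equation}
Together, \eqref{eq:large} and \eqref{eq:small} give $H(\bA)\ge dn-o(n)$ and
\[
I(\bA_j;\bA_{\cQ\setminus j})\ge I(\bU_g;\bV_g)\ge n-o(n).
\]
By Lemma~\ref{lem:matroid}, $H(\bA_\cS)/n\to r(\cS)$ and the matroid is almost entropic.

\textbf{Step 2: From the matroid to codes.} Take $\bA$ and $\bD$ from Lemma~\ref{lem:hash}. We assign variables $\bY_e$ to the edges. The edge $s\to h$ gets $\bA$, and all edges into or out of $a_i$ get $\bA_i$. The edge $b_0\to t$ gets $\bD$, and $b_g\to v_g$ gets $\bA_j$ for $g=(\cQ,j)$.

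Call $\{u_g,v_g\}$ and $\{y',y''\}$ \emph{twin pairs}. Each node $w$ in a twin pair receives from $s$ a uniform binary \emph{pad} $\bP_w$ that fills the edge. The pads are independent of each other and of $\bA$. The collectors deliver, in coordinates of $n$ bits,
\begin{align*}
\bO_g&=\bP_{u_g}+\bP_{v_g},\\
\bO_y&=\bP_{y'}+\bP_{y''}+(\bP_y,\bA_j,0^{\mu n}),\quad y\in\{u_g,v_g\}.
\end{align*}
Each bypass node forwards $\Gamma n$ fresh uniform bits. The hypotheses of Lemma~\ref{lem:repair} hold with root $s$, since $H(\bA)=dn+o(n)$ and $H(\bA_j|\bA_{\cQ\setminus j})=o(n)$. By Lemmas~\ref{lem:repair} and~\ref{lem:wiretap}, it suffices to show that $H(\bY(t)|\bY(\cZ))\ge nR-o(n)$ for every $\cZ$.

If $\cZ$ misses a bypass node, this entropy is at least $\Gamma n$. Otherwise it equals $H(\bT|\bY(\cZ'))$, where $\cZ'$ consists of the at most two other nodes of $\cZ$, and $\bT$ consists of $\bD$ and the collector outputs.

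We use a change of variables. In any collection of twin pairs, replace either one of the two pads by the output of the pair's collector. The resulting variables are still uniform, and independent of each other and of $\bA$. To see this, treat the pairs $\{y',y''\}$ first and the pairs $\{u_g,v_g\}$ afterwards. Each replacement then adds to one variable a function of the others and of $\bA$. There are three cases.

\emph{Case 1: $\cZ'$ is not a twin pair.} In every twin pair, replace the pad of a node outside $\cZ'$. This shows that, given the pads of the nodes in $\cZ'$, the entropy of $\bT$ is $H(\bD)+n(\Gamma-d+1)=n\Gamma-o(n)$. Apart from its pad, each node of $\cZ'$ has incoming capacity at most $m$. So the rest of $\bY(\cZ')$ has entropy at most $\mu n+o(n)$, and the bound follows.

\emph{Case 2: $\cZ'=\{u_g,v_g\}$.} Replace a pad in every twin pair, keeping $\bP_{u_g}$. The view is equivalent to $(\bP_{u_g},\bO_g,\bA_j)$. Hence $H(\bT|\bY(\cZ'))$ equals
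\[
H(\bD|\bA_j)+n\big(\Gamma-(d-1)-\mu\big)=nR-o(n).
\]

\emph{Case 3: $\cZ'=\{y',y''\}$.} Replace a pad in every other twin pair, keeping $\bP_y$. Given the view $(\bP_{y'},\bP_{y''})$, the output $\bO_y$ is equivalent to $(\bP_y,\bA_j)$. Hence $H(\bT|\bY(\cZ'))$ equals
\[
H(\bD,\bA_j)+\mu n+n\big(\Gamma-(d-1)-(2\mu+1)\big).
\]
This is $nR-o(n)$, because $H(\bD,\bA_j)=dn-o(n)$.

\textbf{Step 3: Linear codes.} We combine the Fano and non-Fano matroids, an idea that goes back to~\cite{dfz05}. Their direct sum is almost entropic, since they are representable over $\F_2$ and $\F_3$ respectively and almost entropic functions form a convex cone. So $R$ is achievable on the network of this direct sum.

There is a homogeneous linear inequality that holds for the dimensions of sums of seven subspaces over every finite field of odd characteristic, but fails for the Fano rank function. There is another that holds in characteristic two, but fails for the non-Fano rank function~\cite{bkl,dfz}. Suppose that linear codes achieve rates approaching $R$. Then one sequence of linear codes achieves $R$, and we may assume that its characteristics are all odd or all equal to two. For a linear code, $\cS\mapsto H(\bA_\cS)/n$ is a positive multiple of the dimension function of a family of subspaces. By Step~1 it tends to $r$, which contradicts one of the two inequalities. This proves (b).
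\end{proof}

\section{Beyond Source Keys}

When relays have keys, a one-time pad can force two nodes to share randomness. This device is due to~\cite{chan,huang}. Here every node can be tapped, so we add direct traffic that makes only the intended nodes critical.

Start again from the core. Add nodes $u_0,v_0$ and edges $h\to u_0$ and $b_0\to v_0$ of capacity $d$, with traffic $\bU_0$ and $\bV_0$. Call this the \emph{extended core}. The hub now has no incoming edge. Put $k_0=d$, and $k_g=1$ for $g\in\cJ$. Add the following.
\begin{itemize}
\item For each $g\in\cJ\cup\{0\}$, a node $w_g$ and a path $s\to u_g\to w_g\to v_g\to t$ whose edges have capacity $k_g$.
\item A node $w_*$, and edges $s\to w\to t$ of capacity $d$ for $w=w_*$ and for every $w=w_g$.
\end{itemize}
The edges leaving $s$ and the edges entering $t$ have the same total capacity $\Gamma$. Let $\bS$ and $\bT$ be the traffic on these two sets, and let $\bT_g$ be the traffic on $v_g\to t$. Finally add $z-1$ bypass nodes with edges of capacity $\Gamma$. The network is acyclic. Put $R=\Gamma-d$.

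\begin{proof}[Proof of Theorem~\ref{thm:private}]
By~\cite{yashfe}, it again suffices to show that $R$ is achievable if and only if the matroid is almost entropic.

\textbf{Step 1: From codes to the matroid.} Take codes that achieve $R$. Let $\bB$ be the views of the bypass nodes, and let $w$ be $w_*$ or some $w_g$. Then $(\bM,\bB)-\bS-(\bT,\bX(w))$ is a Markov chain, and \eqref{eq:fano} gives
\begin{align}
nR-o(n)&\le I(\bM;\bT|\bX(w),\bB)\nonumber\\
&\le I(\bS;\bT|\bX(w))\nonumber\\
&\le H(\bT|\bX(w))\le nR .\label{eq:tight}
\end{align}
The last step holds because $\bX(w)$ determines the traffic on $w\to t$.

For $w=w_*$, \eqref{eq:tight} gives $H(\bT|\bS,\bK_{w_*})=o(n)$. The key $\bK_{w_*}$ is independent of $(\bS,\bT_g)$, so $H(\bT_g|\bS)=o(n)$. For $w=w_g$, \eqref{eq:tight} and the capacities of the other edges into $t$ give $H(\bT_g|\bX(w_g))\ge nk_g-o(n)$.

Now $\bT_g$ is a function of $(\bX(w_g),\bV_g,\bK_{v_g})$, and $\bX(w_g)$ is a function of $(\bS,\bU_g,\bK_{u_g},\bK_{w_g})$. Therefore
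\begin{align*}
nk_g-o(n)&\le I(\bS;\bT_g|\bX(w_g))\\
&\le I(\bS,\bX(w_g);\bV_g,\bK_{v_g})\\
&\le I(\bS,\bU_g,\bK_{u_g},\bK_{w_g};\bV_g,\bK_{v_g})\\
&=I(\bU_g;\bV_g).
\end{align*}
The equality holds because $\bS$, the three keys and the pair $(\bU_g,\bV_g)$ are mutually independent.

For $g=(\cQ,j)$, the variables $\bU_g$ and $\bV_g$ are computed from $\bA_j$ and $\bA_{\cQ\setminus j}$ with disjoint sets of keys that are independent of $\bA$. Hence $I(\bA_j;\bA_{\cQ\setminus j})\ge n-o(n)$. For $g=0$, the Markov chain $\bU_0-\bA-\bV_0$ gives $H(\bA)\ge dn-o(n)$. Lemma~\ref{lem:matroid} applies.

\textbf{Step 2: From the matroid to codes.} Take $\bA$ from Lemma~\ref{lem:hash}, and a basis $\cB$ of the matroid. In the extended core, assign $\bA_i$ to the edges at $a_i$, assign $\bA_j$ to $b_g\to v_g$ for $g=(\cQ,j)$, and assign $\bA_\cB$ to $h\to u_0$ and $b_0\to v_0$. Apply Lemma~\ref{lem:repair} with root $h$, and put $\nu=Nn$. For each $g\in\cJ\cup\{0\}$, the nodes $u_g$ and $v_g$ obtain strings of $k_g\nu$ bits. With probability $1-o(1)$ both equal the $N$ copies of the assigned variable. By Fano's inequality each has entropy $k_g\nu-o(\nu)$.

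The source sends $c(e)\nu$ independent uniform bits on each outgoing edge $e$. Let $\bW$ consist of all these bits. On the path $s\to u_g\to w_g\to v_g\to t$, node $u_g$ adds its string, $w_g$ forwards the sum, and $v_g$ subtracts its string. All other bits from $s$ are forwarded directly to $t$. Then $H(\bW|\bX(t))=o(\nu)$. By Lemma~\ref{lem:wiretap}, it suffices to show that $H(\bW|\bX(\cZ))\ge R\nu-o(\nu)$ for every $\cZ$.

This is clear if $\cZ$ misses a bypass node. Otherwise $\cZ$ contains at most one other node $y$, and we need $I(\bS;\bX(y))\le d\nu+o(\nu)$. The nodes $h$, $a_i$ and $b_g$ learn nothing about $\bS$. The views of $u_g$, $v_g$ and $w_*$ are each a function of the hub's key and of at most $d\nu$ bits of $\bS$. The view of $w_g$ has $(d+k_g)\nu$ bits, and its entropy given $\bS$ is $k_g\nu-o(\nu)$. The bound holds in every case.
\end{proof}

Theorems~\ref{thm:two}(a) and~\ref{thm:private} concern exact achievability, and do not rule out approximation. For fixed $z\ge2$ in the source-key model, Theorem~\ref{thm:gap} determines the capacity within a factor $z+1$. We leave open how far this factor can be reduced by methods other than routing.

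\end{document}
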